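\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\BlkD}{BlkD}

\title{An Entry-Time Analysis of Regularized Maximal Coding Rate Reduction via Operator Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized maximal coding rate reduction (MCR$^2$) objective has only strict saddles, and first-order methods converge linearly once they are near a local maximizer. These facts do not bound the time needed to get there. We prove a polynomial bound on this entry time for gradient flow and for the constant-step proximal gradient method on the features. The methods start from a Gaussian perturbation of an arbitrary point and use no further noise. The result covers all class sizes and every regularization parameter strictly below the known threshold. The bound is polynomial in the feature dimension, the inverse class proportions, and the inverse distances of the normalized regularization parameter to the ends of its range. It is polylogarithmic in the sample size, the scale of the perturbation, and the inverse failure probability. We also show that the entry-time bound, unlike the error bound, does not transfer to parameter space. For an instance with one sample per class, we construct a linear parameterization whose tangent kernel has condition number $9$. From a ball of initial points of inverse-exponential radius, its gradient flow needs exponential time, whereas the flow on the features needs polynomial time with high probability.
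\end{abstract}

\section{Introduction}

Maximal coding rate reduction \cite{yu2020,chan2022} asks for features that occupy a large volume as a whole and a small volume within each class. It serves both as a training loss and as a source of architectures, in which each layer performs one optimization step \cite{chan2022,yu2023}. In the second use the number of iterations is the depth of the network, and the iterations are deterministic.

Two results describe the regularized problem. Wang et al.\ \cite{wang2024} showed that each critical point is a strict saddle or a local maximizer, and that the classes are mutually orthogonal at every local maximizer. Wang, Chen, Liu and Jiang \cite{source} proved an error bound near the local maximizers and deduced linear convergence after some time $t_0$. They do not bound $t_0$ \cite[Remark~3]{source}, although their network experiments show a long initial phase before the linear regime. The strict saddle property cannot supply a polynomial bound: a trajectory may visit a chain of saddles and stay longer at each by a constant factor \cite{du2017}. We ask whether this happens for MCR$^2$.

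\subsection{Main Contributions}

\begin{itemize}[leftmargin=*]
\item For gradient flow and the proximal gradient method on the features, we prove global linear convergence with a polynomial entry time (Theorem~\ref{thm:main}). The statement holds with high probability after one Gaussian perturbation of any starting point, throughout the interior of the regularization range of \cite{wang2024,source}. The bound is polynomial in the dimension and in the condition parameter \eqref{eq:kappa}, and the final rate depends only on that parameter and the step size. The proof rests on a comparison principle which shows that the initial randomness remains usable at every later time.

\item A uniformly positive definite tangent kernel carries the error bound over to parameter space \cite[Remark~1]{source}. We show that it does not carry over the entry time (Theorem~\ref{thm:lower}). On a specific instance, a linear change of variables with condition number $3$ makes gradient flow exponentially slow on a small ball of initial points. Hence Theorem~\ref{thm:main} cannot be derived from landscape properties that survive such a change, including strict saddles and error bounds.
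\end{itemize}

\subsection{Related Works}

\paragraph{Optimization theory for MCR$^2$.}
Global optima were characterized in \cite{yu2020,chan2022}, critical points in \cite{wang2024}, and local rates in \cite{source}; see also \cite{book}. Huang et al.\ \cite{huang2026} prove finite termination of a Riemannian variant of ReduNet. These works do not bound the time at which a noise-free method reaches a local maximizer.

\paragraph{Passing saddle points.}
Randomly initialized first-order methods avoid strict saddles almost surely \cite{lee2019}. Repeated perturbations give polynomial bounds \cite{jin2017}, and we adapt the argument of that paper that stuck points form a thin band. Without perturbations, exponential time is possible \cite{du2017}; our lower bound realizes the mechanism of \cite{du2017} inside MCR$^2$. Polynomial bounds without perturbations are known for particular problems, such as phase retrieval \cite{chen2019} and orthogonal dictionary learning \cite{gilboa2019}.

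\paragraph{Scaling flows and monotone maps.}
Gradient flows that act by left and right multiplication are familiar from operator scaling \cite{kwok2019,buergisser2019}, where geodesic convexity is available. Here the row term is concave and the column term is convex in the respective Gram matrices. We use Loewner's theory \cite{ssv}, operations related to Kubo--Ando means \cite{kubo}, and Thompson's metric \cite{thompson}. Describing a trajectory by part of its initial state and part of its final state is an idea of Shilnikov \cite{shilnikov}, who used it near a saddle. In our problem such a description exists globally.

\paragraph{Notation.}
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\preceq$ for the semidefinite order and $\vol$ for Lebesgue measure. Block diagonal matrices, written $\BlkD(\cdot)$, always follow the partition into classes. The letter $C$ denotes an absolute constant whose value may change from line to line.

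\section{Main Results}

\subsection{Problem Setup}

Let $Z=[Z_1\ \cdots\ Z_K]\in\R^{d\times N}$, where $K\ge2$ and $Z_k$ holds the $N_k$ features of class $k$. For a coding precision $\epsilon>0$, put $\alpha=d/(N\epsilon^2)$ and $\pi_k=N_k/N$. We maximize $F=R-H$, where
\[
R(Z)=\frac12\log\det(I+\alpha ZZ^T),\qquad
H(Z)=\sum_{k=1}^K\frac{\pi_k}2\log\det\Big(I+\frac{\alpha}{\pi_k}Z_k^TZ_k\Big)+\frac\lambda2\|Z\|_F^2 .
\]
We assume
\begin{equation}\label{eq:range}
0<\mu:=\frac\lambda\alpha<\mu_{\max}:=\frac{1-\sqrt{\pi_{\max}}}{1+\sqrt{\pi_{\max}}},
\end{equation}
which is the range of \cite{wang2024,source} without its endpoint. The condition parameter is
\begin{equation}\label{eq:kappa}
\kappa:=\max\Big\{\frac1{\pi_{\min}},\ \frac1\mu,\ \frac1{\mu_{\max}-\mu}\Big\}\ \ge K .
\end{equation}
Let $\varphi_k(b)=\mu+\pi_k/(\pi_k+b)$. Under \eqref{eq:range} there are $0<b_k^\dagger<b_k^*$ such that
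\begin{equation}\label{eq:roots}
\frac1{1+b}-\varphi_k(b)=\frac{\mu\,(b-b_k^\dagger)(b_k^*-b)}{(1+b)(\pi_k+b)} .
\end{equation}
At the excluded endpoint the two roots of the largest class merge. The set of local maximizers found in \cite{wang2024} is\footnote{The statements in \cite{wang2024,source} write $\operatorname{rank}Z_k<\min\{N_k,d\}$; we allow equality. Every point of $\cZ$ is a local maximizer. Indeed, Fischer's inequality bounds $F$ by a sum of scalar functions of the eigenvalues of the matrices $\alpha Z_k^TZ_k$, with equality for orthogonal classes. By \eqref{eq:roots}, these functions have local maxima at $0$ and $b_k^*$.}
\[
\cZ=\big\{Z:\ Z_k^TZ_l=0\text{ for }k\ne l,\ \text{every eigenvalue of }\alpha Z_k^TZ_k\text{ is }0\text{ or }b_k^*\big\}.
\]

We study the gradient flow $\dot Z=\nabla F(Z)$ and the proximal gradient method
\begin{equation}\label{eq:pg}
\tZ^t=Z^t-\eta\nabla H(Z^t),\qquad
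Z^{t+1}=\operatorname*{argmax}_Z\Big\{R(Z)-\frac1{2\eta}\|Z-\tZ^t\|_F^2\Big\},
\end{equation}
with $0<\eta\le1/L_F$ and $L_F=\lambda+9\alpha/2$. The first half of a step compresses the classes. The second half expands all features, and it amounts to solving a scalar cubic equation for each singular value of $\tZ^t$. The method satisfies the ascent and safeguard conditions of \cite[Theorem~2]{source}.

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range} and $0<\eta\le1/L_F$. Let $X\in\R^{d\times N}$ be arbitrary, let $\sigma>0$ and $\delta\in(0,1)$, and let $Z^0-X$ have independent $\mathcal N(0,\sigma^2)$ entries. Put
\[
\Lambda=\log\frac{N+\|X\|_F+\sigma+\sigma^{-1}+\epsilon+\epsilon^{-1}}{\delta}.
\]
With probability at least $1-\delta$, the iterates \eqref{eq:pg} converge to a point $Z^\infty\in\cZ$ and
\begin{equation}\label{eq:main}
\|Z^t-Z^\infty\|_F\le\exp\Big((\kappa d)^C\Lambda^2-\frac{\alpha\eta\,t}{\kappa^C}\Big)\qquad\text{for all }t\ge0 .
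\end{equation}
The same holds for gradient flow, with $\eta t$ replaced by the elapsed time.
\end{theorem}

We make three comments.
\begin{itemize}[leftmargin=*]
\item For $\eta=1/L_F$ we have $\alpha\eta\ge2/11$. Accuracy $\varepsilon$ is then reached after
$(\kappa d)^C\Lambda^2+\kappa^C\log(1/\varepsilon)$
iterations. For fixed $\kappa$, the sample size enters only through its logarithm.
\item The choice $X=0$ gives random initialization. If $X$ is a data matrix, the theorem says that the deterministic network obtained by unrolling \eqref{eq:pg} reaches a local maximizer at polynomial depth. The input may be arbitrary, and an exponentially small perturbation suffices. Some perturbation is needed, because saddles are fixed points.
\item The exponent $C$ is not optimized. The theorem does not identify $Z^\infty$, which need not be a global maximizer and may have low rank or be zero. It does not cover the fully explicit step $Z+\eta\nabla F(Z)$ at constant $\eta$.
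\end{itemize}

Now let the features depend linearly on parameters, $Z=J\theta$, with $J$ invertible. The function $\theta\mapsto F(J\theta)$ inherits the strict saddle property and the error bound. If $JJ^T=I$, its gradient flow induces the flow of Theorem~\ref{thm:main}. A bounded distortion can destroy the conclusion.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all sufficiently large even $K$. Let $d=N=K$, $N_k=1$, $\epsilon=1$ and $\lambda=1/2$. There exist a linear map $J$ on $\R^{d\times N}$ with $I\preceq JJ^T\preceq9I$ and a point $X$ with $\|X\|_F\le2$ such that every solution of $\dot\theta=\nabla_\theta F(J\theta)$ with $\|J\theta(0)-X\|_F\le K^{-CK}$ satisfies
\[
\dist(J\theta(t),\cZ)\ge c\qquad\text{for all }0\le t\le e^{cK}.
\]
\end{theorem}

\begin{remark}
In this instance $\kappa=K$. Take $\sigma=K^{-2CK}$ and $\delta=e^{-K}$, so that $\Lambda=O(K\log K)$. From the same Gaussian start, with high probability, the flow on the features approaches $\cZ$ in time polynomial in $K$ and the flow on the parameters needs time $e^{cK}$. This is a worst-case separation, and it makes no claim about the kernels of standard architectures.
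\end{remark}

\section{Proof Overview of Main Results}

The ingredients are proved in Appendix~\ref{app:A} and assembled in Appendix~\ref{app:B}.

\subsection{Proof Sketch of the Polynomial Bound}

\paragraph{Step 1: A two-point boundary problem.}
The iterates have the form $Z^s=L_sZ^0T_s$ with $T_s$ block diagonal. The matrices $L_s^TL_s$ obey a monotone recursion forward in time, and the matrices $T_sT_s^T$ obey one backward in time. We may therefore prescribe the right factor at any time $t$. A small relative change of it is produced by a relative change of the initial point that is no larger (Proposition~\ref{prop:bvp}).

\paragraph{Step 2: Reusing the initial randomness.}
This correspondence is holomorphic on a ball whose radius is independent of $t$, so its Jacobian cannot concentrate much. An event that is rare under a perturbation made at time $t$ is therefore rare under the initial distribution (Proposition~\ref{prop:transfer}). For a fixed problem the loss is polynomial in $t$, where a direct change of variables would lose an exponential.

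\paragraph{Step 3: Saddles with overlapping classes.}
The perturbation at time $t$ also changes the left factor, in a way that depends on the whole past. We exhibit a perturbation that excites an unstable mode whatever this change is (Proposition~\ref{prop:escape}). Hence the classes become nearly orthogonal in polynomial time.

\paragraph{Step 4: Saddles with orthogonal classes.}
From then on the overlaps decay geometrically (Lemma~\ref{lem:orth}), and the only obstacle is an eigenvalue that lingers near $b_k^\dagger$. An approximate conservation law shows that Step~2 also makes this unlikely (Proposition~\ref{prop:threshold}).

\subsection{Proof Sketch of the Exponential Bound}

We group the classes in pairs. At the $i$-th saddle, the two features of pair $i$ coincide and all later features vanish. The difference of the two features contracts while the pair is near zero, so the time needed to separate them is proportional to the time already elapsed. The kernel is chosen so that separating pair $i$ pushes both features of pair $i+1$ away from zero in a common direction. This leads to the next saddle.

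\section{Conclusions}

For regularized MCR$^2$ under \eqref{eq:range}, one initial perturbation lets gradient flow and the proximal gradient method pass all saddles in time polynomial in $d$ and $\kappa$. The reason lies in the dynamics, since a well-conditioned linear reparameterization can make the flow exponentially slow. We leave open the fully explicit gradient step, which does not act by left and right multiplication, and whether the dependence on $d$ can be made logarithmic.

\appendix

\section{Technical Ingredients for the Entry Time}\label{app:A}

\subsection{Preliminary Results}

We replace $Z$ by $\sqrt\alpha Z$. This sets $\alpha=1$ and $\lambda=\mu$, and the step size becomes $h:=\alpha\eta\le1/(\mu+9/2)$. In this appendix $Z_k$ has $n_k\le d+1$ columns, while the weights $\pi_k$ keep their values; Appendix~\ref{app:main} reduces the problem to this case. Put
\[
n=\sum_kn_k,\qquad M=2\kappa d\ge n,\qquad \cB=\{Z\in\R^{d\times n}:\|Z\|_F\le M\}.
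\]
\emph{Here and in Appendix~\ref{app:main}, $x\lesssim y$ and $x=O(y)$ hide a factor $M^C$.} No hidden factor depends on $h$ or on time.

Write $G=Z^TZ=B+\Omega$, where $B=\BlkD(B_k)$ and $B_k=Z_k^TZ_k$. Thus $\Omega$ collects the overlaps between classes. With $E=(I+ZZ^T)^{-1}$ and $\Phi=\BlkD(\varphi_k(B_k))$, we have $\nabla R=EZ$ and $\nabla H=Z\Phi$. The step \eqref{eq:pg} reads
\begin{equation}\label{eq:step}
(I-hE^{s+1})Z^{s+1}=\tZ^s=Z^s(I-h\Phi^s).
\end{equation}
It commutes with orthogonal matrices on the left and block diagonal orthogonal matrices on the right.

The maps $\nabla R$ and $\nabla H$ are Lipschitz with constants $9/4$ and $9/4+\mu$ \cite[proof of Lemma~5]{source}, and their derivatives are $O(1)$-Lipschitz on $2\cB$. So the proximal problem is strongly concave, and the step map and its inverse are $(1+Ch)$-Lipschitz. Expanding $R$ at $Z^{s+1}$ and $H$ at $Z^s$ gives
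\begin{equation}\label{eq:ascent}
F(Z^{s+1})-F(Z^s)\ge\|Z^{s+1}-Z^s\|_F^2/(2h),\qquad
\tfrac23h\|\nabla F(Z^s)\|_F\le\|Z^{s+1}-Z^s\|_F\le2h\|\nabla F(Z^s)\|_F,
\end{equation}
where the second statement follows from \eqref{eq:step} and $9h/4\le1/2$. Since $\|EZ\|\le1/2$,
\begin{equation}\label{eq:norm}
\|Z^{s+1}\|_F\le(1-h\mu)\|Z^s\|_F+h\sqrt d/2,
\end{equation}
so $\cB$ is invariant. Finally, $b_k^\dagger b_k^*=\pi_k$ and $b_k^\dagger+b_k^*=(1-\pi_k)/\mu-1-\pi_k$. These identities give
\begin{equation}\label{eq:gap}
\kappa^{-2}\le b_k^\dagger<b_k^*\le\kappa,\qquad b_k^*-b_k^\dagger\ge\Big(\sqrt{b_k^*}-\sqrt{b_k^\dagger}\Big)^2\ge1/\kappa .
\end{equation}

\begin{lemma}\label{lem:pick}
The inverses on $[0,\infty)$ of $x\mapsto x(1-h/(1+x))^2$ and $b\mapsto b(1-h\varphi_k(b))^2$ are $\omega(x)=xm(x)$ and $xm_k(x)$, where
\[
m(x)=1+\int\frac{d\nu(u)}{1+ux},\qquad m_k(x)=(1-h\mu)^{-2}+\int\frac{d\nu_k(u)}{1+ux}.
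\]
Here $\nu,\nu_k$ are positive measures on $(0,\infty)$, and $\int(1+u)\,d\nu$ and $\int(1+u)\,d\nu_k$ are $O(h)$. Consequently, with $\tZ=\tZ^s$,
\begin{equation}\label{eq:half}
Z^{s+1}=m(\tZ\tZ^T)^{1/2}\tZ,\qquad (I-h\varphi_k(B_k^s))^{-1}=m_k(\tZ_k^T\tZ_k)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $0<\theta\le2/9$, the rational map $g_\theta(x)=x(1-\theta/(1+x))^2$ has degree three and increases on $[0,\infty)$. Its critical points are $\theta-1$, $-1$, and the roots of $x^2+(2+\theta)x+1-\theta$. All four are real, so all critical values lie in $\R\cup\{\infty\}$. Hence $g_\theta^{-1}$ continues analytically from $(0,\infty)$ to the upper half-plane. It takes no real value there and increases on $(0,\infty)$, so its imaginary part is positive.

A nonnegative function on $(0,\infty)$ with such a continuation has the form $a+bx+\int x(1+ux)^{-1}d\nu(u)$ with $\nu\ge0$ \cite[Theorem~6.2]{ssv}. The behavior at $0$ and $\infty$ gives $a=0$ and $b=1$. The first two derivatives at $0$ give $\int d\nu=(1-\theta)^{-2}-1$ and $\int u\,d\nu=2\theta(1-\theta)^{-5}$. The first map in the lemma is $g_h$. The second is $\pi_k(1-h\mu)^2g_\theta(b/\pi_k)$ with $\theta=h/(1-h\mu)\le2/9$. Now \eqref{eq:half} follows from \eqref{eq:step} by singular value decomposition.
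\end{proof}

\subsection{Reusing the Initial Randomness}

Let $\mathbb S$ be the space of real symmetric block diagonal $n\times n$ matrices, and let $\mathcal P$ be its positive definite cone. Fix $X\in\R^{d\times n}$ and start the method at $XQ_0^{1/2}$ with $Q_0\in\mathcal P$. By \eqref{eq:half}, $Z^s=L_sXT_s$, where
\[
L_0=I,\quad T_0=Q_0^{1/2},\quad L_{s+1}=m(\tZ^s(\tZ^s)^T)^{1/2}L_s,\quad T_{s+1}=T_s(I-h\Phi^s).
\]
Put $P_s=L_s^TL_s$ and $Q_s=T_sT_s^T$. Since $\tZ^s=L_sXT_{s+1}$, \eqref{eq:half} gives
\begin{equation}\label{eq:rec}
P_{s+1}=\cM(P_s,XQ_{s+1}X^T),\qquad Q_{s,k}=\cM_k(Q_{s+1,k},X_k^TP_sX_k),
\end{equation}
where $Q_{s,k}$ is the $k$-th block of $Q_s$ and
\[
\cM(P,S)=P+\int(P^{-1}+uS)^{-1}d\nu,\qquad \cM_k(P,S)=(1-h\mu)^{-2}P+\int(P^{-1}+uS)^{-1}d\nu_k .
\]
Each of these maps increases in $P$, decreases in $S$, and satisfies $\cM(cP,S/c)=c\cM(P,S)$.

\begin{proposition}\label{prop:bvp}
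For every $X$, $t$ and $Q\in\mathcal P$, the system \eqref{eq:rec} for $0\le s<t$ has a unique positive definite solution with $P_0=I$ and $Q_t=Q$. It is generated by the trajectory started at $XQ_0^{1/2}$. If $Q'\preceq cQ$ with $c\ge1$, then the corresponding solutions satisfy $Q_s'\preceq cQ_s$ and $P_s'\succeq P_s/c$ for all $s\le t$.
\end{proposition}

\begin{proof}
\emph{Comparison.} Take any two solutions with $Q_t'\preceq cQ_t$. Let $c_*\ge c$ be minimal such that $Q_s'\preceq c_*Q_s$ for all $s$. Forward induction gives $P_s'\succeq P_s/c_*$. The second recursion then gives $c_*Q_s-Q_s'\succeq c_*Q_{s+1}-Q_{s+1}'$. If $c_*>c$, all these matrices are positive definite, which contradicts minimality. So $c_*=c$. The case $c=1$ gives uniqueness.

\emph{Existence.} Given a sequence $(Q_s)$, compute $(P_s)$ forward from $P_0=I$, and then compute a new sequence backward from $Q_t=Q$. This operation preserves the order. Its values lie between $Q$ and $(\max_km_k(0))^tQ$. Starting from the constant sequence $Q$, its iterates therefore increase to a solution.

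\emph{Realization.} Suppose that a solution agrees up to time $s$ with the trajectory from $XQ_0^{1/2}$. Put $\tZ=L_sXQ_{s+1}^{1/2}$ and $T'=Q_{s+1}^{1/2}\BlkD(m_k(\tZ_k^T\tZ_k))^{1/2}$. Then $T'T'^T=Q_s$, so $T_s=T'U$ with $U$ block diagonal and orthogonal. By Lemma~\ref{lem:pick}, the compression step sends the factor $T'$ to $Q_{s+1}^{1/2}$. Thus $T_{s+1}=Q_{s+1}^{1/2}U$, and the agreement extends to time $s+1$.
\end{proof}

Now let $L_s,T_s$ belong to the trajectory started at $X$ itself, and fix $t$. For $Y\in\mathbb S$ with $\|Y\|<1$, solve the boundary problem with $Q=T_t(I+Y)T_t^T$. Write the solution as
\[
P_s=L_s^T(I+\Xi_s(Y))L_s,\qquad Q_s=T_s(I+\Upsilon_s(Y))T_s^T .
\]
Then $\Xi_0=0$ and $\Upsilon_t(Y)=Y$, and all $\Xi_s,\Upsilon_s$ vanish at $Y=0$. Define
\begin{equation}\label{eq:resample}
X[Y]=X(I+\Upsilon_0(Y))^{1/2},\qquad Z^t[Y]=(I+\Xi_t(Y))^{1/2}Z^t(I+Y)^{1/2}.
\end{equation}
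The $t$-th iterate from $X[Y]$ equals $Z^t[Y]$ up to the orthogonal symmetries of the method. Let $\dot\Xi_s$ and $\dot\Upsilon_s$ denote derivatives at $Y=0$.

\begin{lemma}\label{lem:hol}
The maps $\Xi_s,\Upsilon_s$ extend holomorphically to the complex ball $\|Y\|<1$, where their norms are at most $2\|Y\|/(1-\|Y\|)$. For real $Y$,
\begin{equation}\label{eq:max}
\|\dot\Xi_s(Y)\|\le\|Y\|,\qquad\|\dot\Upsilon_s(Y)\|\le\|Y\|,\qquad\dot\Upsilon_s(I)\succeq0 .
\end{equation}
If $X\in\cB$, the first two derivatives of $Z^t[Y]$ are $O(1)$ on $\|Y\|\le1/8$.
\end{lemma}

\begin{proof}
Complex symmetric matrices with positive definite real part are closed under inversion, and under adding a matrix with positive semidefinite real part. So the iterates in the existence proof are holomorphic in $Y$ and have positive definite real part. We use Carath\'eodory's inequality: if a matrix function $f$ is holomorphic on the unit disk with $\operatorname{Re}f\succeq0$, then its Taylor coefficients have norm at most $2\|f(0)\|$. Applied on complex lines through $0$, it shows that the iterates are locally bounded. Montel's theorem gives the extension. The same inequality, applied to $I+\Xi_s$ and $I+\Upsilon_s$, gives the norm bound. Differentiating the comparison in Proposition~\ref{prop:bvp} gives \eqref{eq:max}. The last claim follows from Cauchy's estimates.
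\end{proof}

\begin{proposition}\label{prop:transfer}
Fix $t$ and $0<r\le1/8$. Let $S\subseteq\cB$ be a Borel set that is invariant under block diagonal orthogonal matrices acting on the right. Suppose that for every $X\in S$,
\[
\vol\{Y\in\mathbb S:\|Y\|\le r,\ X[Y]\in S\}\le\theta .
\]
Then $\vol(S)\le\theta\,((2+ht)/r)^{M^C}$.
\end{proposition}

\begin{proof}
Let $n_*=\dim\mathbb S$, let $\mathcal Y=\{Y\in\mathbb S:\|Y\|\le r\}$, and let $j(Y)$ be the Jacobian determinant of $\Upsilon_0$.

\emph{Distortion.} By Lemma~\ref{lem:hol}, $j$ is holomorphic and $|j|\le e^{M^C}$ on $\|Y\|\le1/2$. The inverse of $\Upsilon_0$ is computed by running the method for $t$ steps. The step map is $(1+Ch)$-Lipschitz, $\Phi$ is $O(1)$-Lipschitz, and $\|T_s^{\pm1}\|\le e^{Chs}$. Hence this inverse has derivative of norm at most $e^{M^C(1+ht)}$ at $0$, and $|j(0)|\ge e^{-M^C(1+ht)}$.

It follows that a Taylor polynomial $\hat j$ of degree $q_*\lesssim1+ht$ approximates $j$ within $|j(0)|/10$ on $\mathcal Y$. Let $Y_*$ maximize $|\hat j|$ on $\mathcal Y$. Markov's inequality says that a polynomial of degree $q_*$ on $[0,1]$ has derivative at most $2q_*^2$ times its maximum modulus. Applied on segments from $Y_*$, it gives $|\hat j|\ge|\hat j(Y_*)|/2$ on the image of $\mathcal Y$ under the homothety with center $Y_*$ and ratio $1/(4q_*^2)$. Therefore
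\begin{equation}\label{eq:distortion}
\vol(\mathcal Y)\max_{\mathcal Y}|j|\le3(4q_*^2)^{n_*}\int_{\mathcal Y}|j| .
\end{equation}

\emph{Covering.} The Thompson distance between $Q,Q'\in\mathcal P$ is the least $\log c$ with $Q/c\preceq Q'\preceq cQ$. It is invariant under congruence. Let $\mathcal P_1,\mathcal P_2$ be the balls of radii $1,2$ about $I$. Fix any $X$, and put $S_X=\{Q\in\mathcal P_1:XQ^{1/2}\in S\}$. By Proposition~\ref{prop:bvp}, the map $\Psi:Q_0\mapsto Q_t$ is a bijection of $\mathcal P$ whose inverse is nonexpansive.

To $Q\in S_X$ attach the cell $\{Q^{1/2}(I+\Upsilon_0(Y))Q^{1/2}:Y\in\mathcal Y\}$, where $\Upsilon_0$ is formed at the base point $XQ^{1/2}$. By the hypothesis, the invariance of $S$, and \eqref{eq:distortion}, the set $S_X$ occupies at most a fraction
\[
\theta'=3\theta(4q_*^2)^{n_*}/\vol(\mathcal Y)
\]
of this cell. The image of the cell under $\Psi$ is $\{T(I+Y)T^T:Y\in\mathcal Y\}$ for some $T$ with $TT^T=\Psi(Q)$. It contains the Thompson ball of radius $r/2$ about $\Psi(Q)$ and lies in the ball of radius $2r$.

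Choose a maximal subset of $S_X$ whose images under $\Psi$ are $r/2$-separated. Its cells cover $S_X$, and they lie in $\mathcal P_2$ because $\Psi^{-1}$ is nonexpansive. Near $I$ the Thompson distance is comparable to the spectral norm, so a packing bound shows that no point lies in more than $C^{n_*}$ cells. Thus $\vol(S_X)\le C^{n_*}\theta'\vol(\mathcal P_2)$. Finally, Fubini's theorem gives
\[
\vol(S)\int_{\mathcal P_1}\det(Q)^{-d/2}\,dQ=\int_{2\cB}\vol(S_X)\,dX .
\]
The integral on the left is at least $e^{-M^C}$, the volumes of $\mathcal P_2$ and $2\cB$ are at most $e^{M^C}$, and $\vol(\mathcal Y)\ge r^{M^C}$. This proves the claim.
\end{proof}

\subsection{Saddles with Overlapping Classes}

Put $\zeta=M^{-C_1}$, where the absolute constant $C_1$ will be fixed in Appendix~\ref{app:orth}. Put $r=M^{-C_2}$, where $C_2$ is large in terms of $C_1$. Call a window $[t,t+\ell]$ with $h\ell\ge1$ \emph{stuck} if $\|Z^s-Z^t\|_F\le r$ throughout it. Summing \eqref{eq:step} over a stuck window gives
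\begin{equation}\label{eq:stuck}
\|\nabla F(Z^t)\|_F\le7r .
\end{equation}

\begin{proposition}\label{prop:escape}
Let $S$ be the set of $Z^0\in\cB$ for which $[t,t+\ell]$ is stuck and $\|\Omega^t\|_F>\zeta$. Then $\vol(S)\le(2+ht)^{M^C}e^{-h\ell/M^C}$.
\end{proposition}

\begin{proof}
Fix $X\in S$ and put $Z=Z^t$. We write $\approx$ for equality up to $O(\sqrt r)$. Until the final application of Proposition~\ref{prop:transfer}, hidden exponents depend on $C_1$ but not on $C_2$. Such errors are therefore negligible against any quantity $\gtrsim1$.

\emph{Step 1: Isolating a block.} Take an orthonormal eigenbasis $(u_i)$ of $E$ with eigenvalues $e_i$. Take one, $(v_j)$, of $\Phi$ with eigenvalues $f_j$, each $v_j$ supported in one class. Then $u_i^T\nabla F(Z)v_j=(e_i-f_j)u_i^TZv_j$. Sort the $d+n$ numbers $e_i,f_j$ and cut the list at all gaps larger than $\sqrt r$. Each cluster has diameter $O(\sqrt r)$. By \eqref{eq:stuck}, the entries $u_i^TZv_j$ that join different clusters have total norm at most $7\sqrt r$.

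For a cluster, let $\Pi$ and $\Pi'$ be its spectral projectors of $E$ and $\Phi$, and put $W=\Pi Z\Pi'$. Then $\Pi Z\approx W\approx Z\Pi'$, and $G$ is approximately the sum of $W^TW$ over the clusters. So we can fix a cluster with
\begin{equation}\label{eq:overlap}
\sum_{k\ne l}\|W_k^TW_l\|_F^2\gtrsim1 .
\end{equation}
There are $a,\beta\lesssim1$ such that, with $e=1/(1+a)$ and $c=1/(1+\beta)$,
\[
WW^T\approx a\Pi,\quad E\Pi\approx e\Pi,\quad W_k^TW_k\approx\pi_k\beta\,\Pi_k',\quad(\Phi-\mu I)\Pi'\approx c\Pi',\quad c+\mu\approx e .
\]
By \eqref{eq:overlap}, $a,\beta\gtrsim1$. Hence $p=2c^2\beta$ and $q=2e^2a$ are $\gtrsim1$, and both are at most $1/2$.

\emph{Step 2: Two test directions.} On $\{Y\in\mathbb S:Y=\Pi'Y\Pi'\}$ use the inner product $\ip Y{Y'}_w=\sum_k(\pi_k\beta/a)\tr(Y_kY_k')$. The map $\cS Y=WYW^T/a$ has adjoint $(\cS^*\Xi)_k=W_k^T\Xi W_k/(\pi_k\beta)$. Regarding each $\Pi_k'$ as an element of $\mathbb S$, we have
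\[
\sum_k\ip{\Pi_k'}{\Pi_k'}_w\approx\tr\Pi,\qquad\sum_k\|\cS\Pi_k'\|_F^2\approx\tr\Pi-a^{-2}\sum_{k\ne l}\|W_k^TW_l\|_F^2 .
\]
So the least eigenvalue $\vartheta\ge0$ of $\cS^*\cS$ satisfies $1-\vartheta\gtrsim1$. Let $Y_0$ be a corresponding eigenvector with $\|Y_0\|_F=1$, and put $V_1=WY_0$ and $V_2=(\cS Y_0)W$.

The Hessians $\mathsf R=\nabla^2R(Z)$ and $\mathsf H=\nabla^2H(Z)$ are given by
\[
\mathsf RD=ED-E(DZ^T+ZD^T)EZ,\qquad
(\mathsf HD)_k=D_k\Phi_k-\pi_k^{-1}Z_k\bar\Phi_k(D_k^TZ_k+Z_k^TD_k)\bar\Phi_k,
\]
where $\bar\Phi_k=\Phi_k-\mu I$. Substituting the relations of Step~1 gives
\[
\mathsf RV_1\approx eV_1-qV_2,\quad\mathsf RV_2\approx(e-q)V_2,\quad
\mathsf HV_1\approx(e-p)V_1,\quad\mathsf HV_2\approx eV_2-p\vartheta V_1 .
\]

\emph{Step 3: An expanding functional.} Let $\mathsf M=(I-h\mathsf R)^{-1}(I-h\mathsf H)$ and $\hat h=h/(1-he)$. Put $x_i=\ip{V_i}D$ and $x_i^+=\ip{V_i}{\mathsf MD}$. Up to $O(h\sqrt r\|D\|_F)$,
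\[
x_1^++\hat hqx_2^+=(1+\hat hp)x_1,\qquad(1+\hat hq)x_2^+=x_2+\hat hp\vartheta x_1 .
\]
For $\theta\le1$ let $\theta'=\theta-\hat hq(1-\theta)$. Comparing the cases $\theta'=0$ and $\theta=1$, we find a solution of
\[
q(1-\theta)=p(1-\theta\vartheta)\theta',\qquad0<\theta'<\theta<1 .
\]
It satisfies $q(1-\theta')\le2q(1-\theta)\le\theta'$, so $\theta'\ge q/2$. Subtract $\theta$ times the second relation from the first. The functional $\Gamma(D)=\ip{V_1-\theta'V_2}D$ then satisfies
\begin{equation}\label{eq:left}
\Gamma(\mathsf MD)=(1+h\gamma)\Gamma(D)+O(h\sqrt r\|D\|_F),\qquad\gamma=\frac{p(1-\theta\vartheta)}{1-he}\gtrsim1 .
\end{equation}

\emph{Step 4: Exciting the functional.} Let $Y'=\operatorname{sign}(Y_0)$, defined by spectral calculus, and let $y=\ip{Y_0}{Y'}_w\gtrsim1$. The derivative of $Z^t[Y]$ at $0$ in direction $Y'$ is $D_*=(ZY'+\Xi'Z)/2$, and $\|\Xi'\|\le1$ by \eqref{eq:max}. We compute
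\[
\ip{V_1}{ZY'}\approx ay,\qquad\ip{V_2}{ZY'}=a\vartheta y,\qquad\ip{V_1}{\Xi'Z}\approx\ip{V_2}{\Xi'Z}\approx a\ip{\cS Y_0}{\Xi'} .
\]
Moreover $|\ip{\cS Y_0}{\Xi'}|\le\|\cS Y_0\|_*\le\tr\cS|Y_0|\approx y$. Hence, whatever $\Xi'$ is,
\begin{equation}\label{eq:excite}
2\Gamma(D_*)\ge ay\big[(1-\theta'\vartheta)-(1-\theta')\big]-O(\sqrt r)=ay\,\theta'(1-\vartheta)-O(\sqrt r)\gtrsim1 .
\end{equation}

\emph{Step 5: The stuck set is thin.} The operator $\mathsf M$ is self-adjoint and positive for the inner product defined by $I-h\mathsf R$. The associated norm $|\cdot|$ is within a factor $2$ of $\|\cdot\|_F$. Choose an interval in $(\gamma/4,\gamma/2)$ of length $\gtrsim1$ that contains none of the $dn$ eigenvalues of $(\mathsf M-I)/h$, and let $\gamma'$ be its midpoint. Split $D=D^>+D^<$ according to the eigenvalues above and below $\gamma'$.

On the lower subspace, $(\mathsf M-I)/h-\gamma I$ has an inverse of norm $O(1)$. So \eqref{eq:left} gives $\Gamma(D_*^<)=O(\sqrt r)$, and \eqref{eq:excite} gives $|D_*^>|\gtrsim1$. Also $|D_*|\lesssim1$.

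Suppose that $Y_1$ and $Y_2=Y_1+xY'$ have norm at most $r$, and that $X[Y_1],X[Y_2]\in S$. The trajectories from $Z^t[Y_1]$ and $Z^t[Y_2]$ stay within $O(r)$ of $Z$ for $\ell$ steps. By Lemma~\ref{lem:hol} and \eqref{eq:step}, their difference satisfies
\[
D_0=x(D_*+O(r)),\qquad D_{s+1}=\mathsf MD_s+O(hr|D_s|).
\]
Thus $|D_0^<|\le A|D_0^>|$ for some $1\le A\lesssim1$. Whenever $|D_s^<|\le A|D_s^>|$, the spectral gap dominates the error term, and
\[
|D_{s+1}^>|\ge(1+h\gamma')|D_s^>|,\qquad|D_{s+1}^<|\le(1+h\gamma')A|D_s^>| .
\]
By induction, $|x|\lesssim(1+h\gamma')^{-\ell}$. So every line in direction $Y'$ meets $\{\|Y\|\le r:X[Y]\in S\}$ in a set of diameter $O(e^{-h\ell/M^C})$. Fubini's theorem and Proposition~\ref{prop:transfer} finish the proof.
\end{proof}

\subsection{Saddles with Orthogonal Classes}\label{app:orth}

Hidden exponents in this subsection do not depend on $C_1$, which we take sufficiently large. For orthogonal classes, an eigenvalue $b$ of $B_k$ moves to
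\[
\psi_k(b)=\omega(\tilde b),\qquad\tilde b=b(1-h\varphi_k(b))^2 .
\]
This map is increasing, and $1/4\le\psi_k(b)/b\le1+Ch$. With $e=1/(1+b)$, we have $g_h(\psi_k(b))-g_h(b)=hb(e-\varphi_k)(2-he-h\varphi_k)$, and $1/2\le g_h'\le2$. By \eqref{eq:roots},
\begin{equation}\label{eq:drift}
\psi_k(b)-b=h\,w_k(b)\,b\,(b-b_k^\dagger)(b_k^*-b),\qquad\kappa^{-C}\le w_k\le\kappa^C\ \text{ on }[0,5\kappa^2].
\end{equation}
We write $\psi(B)=\BlkD(\psi_k(B_k))$.

\begin{lemma}\label{lem:orth}
Every trajectory in $\cB$ satisfies
\begin{equation}\label{eq:Bdyn}
\|B^{s+1}-\psi(B^s)\|_F\lesssim h\|\Omega^s\|_F^2 .
\end{equation}
There is $\gamma_0=\kappa^{-C}$ such that every $Z^0\in\cB$ with $\|\nabla F(Z^0)\|_F\le1$ and $\|\Omega^0\|_F\le\zeta$ lies in the forward invariant set
\[
\mathcal U=\big\{Z^0\in\cB:\ \|B^s\|\le5\kappa^2\text{ and }\|\Omega^s\|_F\le\sqrt\zeta\,e^{-\gamma_0hs}\text{ for all }s\ge0\big\}.
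\]
\end{lemma}

\begin{proof}
We have $G^{s+1}=\omega(\widetilde B+\widetilde\Omega)$, where the tilde denotes multiplication by $I-h\Phi^s$ on both sides. The resolvent identity and Lemma~\ref{lem:pick} give
\[
G^{s+1}=\psi(B^s)+\Big[\widetilde\Omega+\int(I+u\widetilde B)^{-1}\widetilde\Omega(I+u\widetilde B)^{-1}d\nu\Big]+O(h\|\Omega^s\|_F^2).
\]
The bracket has zero diagonal blocks, which proves \eqref{eq:Bdyn}.

In a block eigenbasis of $B^s$, the bracket multiplies each entry of $\Omega^s$ by a positive number. By Cauchy--Schwarz, the multiplier for eigenvalues $b$ of class $k$ and $b'$ of class $l$ is at most $\lambda_k(b)\lambda_l(b')$. Here, writing $\psi=\psi_k(b)$,
\[
\lambda_k(b)^2:=\omega'(\tilde b)(1-h\varphi_k(b))^2=\frac\psi b\cdot\frac{g_h(\psi)}{\psi g_h'(\psi)}\le\frac\psi b\Big(1+\frac{2h\psi}{(1+\psi)^2}\Big)^{-1}.
\]
For $b_0>0$ it follows that
\[
\lambda_k(b)^2\,\frac{b+b_0}{\psi+b_0}\le\Big(1+\frac{b_0}{\psi+b_0}\Big(\frac\psi b-1\Big)\Big)\Big(1+\frac{2h\psi}{(1+\psi)^2}\Big)^{-1}.
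\]
For $b_k^\dagger/2\le b\le5\kappa^2$, the right side is at most $1-h\kappa^{-C}$ once $b_0$ is a sufficiently high power of $1/\kappa$. For $b\le b_k^\dagger/2$, \eqref{eq:drift} gives $\psi/b\le1-h\kappa^{-C}$. Then the first factor gives the same bound if $\psi\le b_0$, and the second does if $\psi\ge b_0$. Call the common bound $1-2\gamma_0h$.

Let $\mathcal E_s=\|(B^s+b_0I)^{-1/2}\Omega^s(B^s+b_0I)^{-1/2}\|_F$. As long as $\|B^s\|\le5\kappa^2$, we obtain $\mathcal E_{s+1}\le(1-2\gamma_0h)\mathcal E_s+O(h\mathcal E_s^2)$. Also $\|B^{s+1}\|\le\max\{\|B^s\|,\kappa\}+O(h\|\Omega^s\|_F^2)$. Initially $\mu\|Z_k\|\le\|\nabla F\|+\|EZ_k\|+\|Z_k\bar\Phi_k\|\le2$, so $\|B^0\|\le4\kappa^2$. Both bounds in the definition of $\mathcal U$ follow by induction.
\end{proof}

\begin{proposition}\label{prop:threshold}
Let $S$ be the set of $Z^0\in\mathcal U$ for which some $B_k^t$ has an eigenvalue within $\Delta$ of $b_k^\dagger$. Then $\vol(S)\le(2+ht)^{M^C}\Delta$.
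\end{proposition}

\begin{proof}
Fix $X\in\mathcal U$ and $k$. Write $b=b_k^\dagger$, and put $\varepsilon=\zeta/(2+ht)$. Let $v$ be any unit vector supported in class $k$ with $\|(B^t-bI)v\|\le\varepsilon$. We first show that the perturbation $Y=xI$ increases $v^TB^tv$ at a rate $\gtrsim1$.

\emph{Step 1: The past of $v$.} Let $\chi(x)=\min\{|x-b|,b_k^*-b\}$. By \eqref{eq:drift} and monotonicity of $\psi_k$, we have $\chi\circ\psi_k\ge\chi$. A $1$-Lipschitz function is $1$-Lipschitz on symmetric matrices in the Frobenius norm. So \eqref{eq:Bdyn} gives
\[
\|\chi(B_k^s)v\|\le\|\chi(B_k^{s+1})v\|+O(h\|\Omega^s\|_F^2).
\]
Since $|x-b|\lesssim\chi(x)$ on $[0,5\kappa^2]$, for all $s\le t$ we get
\[
\|(B^s-bI)v\|+\|(G^s-bI)v\|\lesssim\varepsilon_s:=\varepsilon+\sqrt\zeta e^{-\gamma_0hs},\qquad\sum_{s\le t}h\varepsilon_s\lesssim\sqrt\zeta .
\]
Put $z_s=Z^sv/\sqrt b$, $e=1/(1+b)=\varphi_k(b)$ and $\tilde b=b(1-he)^2$. By \eqref{eq:step},
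\[
z_{s+1}=z_s+O(h\varepsilon_s),\qquad\tZ^sv=\tilde b^{1/2}z_s+O(\varepsilon_s),\qquad(\tZ^s)^Tz_s=\tilde b^{1/2}v+O(\varepsilon_s).
\]

\emph{Step 2: A conservation law.} Take all derivatives in direction $I$. Put $\xi_s=-z_s^T\dot\Xi_sz_s$ and $y_s=v^T\dot\Upsilon_sv$. With $\tZ=\tZ^s$ and $A=\tZ\tZ^T$, differentiating the first recursion in \eqref{eq:rec} gives
\[
m(A)^{1/2}\dot\Xi_{s+1}m(A)^{1/2}=\dot\Xi_s+\int(I+uA)^{-1}\big(\dot\Xi_s-u\tZ\dot\Upsilon_{s+1}\tZ^T\big)(I+uA)^{-1}d\nu .
\]
With $A_k=\tZ_k^T\tZ_k$, the second gives
\[
m_k(A_k)^{1/2}\dot\Upsilon_{s,k}m_k(A_k)^{1/2}=\frac{\dot\Upsilon_{s+1,k}}{(1-h\mu)^2}+\int(I+uA_k)^{-1}\big(\dot\Upsilon_{s+1,k}-u\tZ_k^T\dot\Xi_s\tZ_k\big)(I+uA_k)^{-1}d\nu_k .
\]
Evaluate these quadratic forms at $z_s$ and $v$, respectively. The derivatives have norm at most $1$ by \eqref{eq:max}. The measures have mass and first moment $O(h)$, and $m^{1/2},m_k^{1/2}$ are $O(h)$-Lipschitz. We obtain
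\[
\xi_{s+1}-\xi_s=\theta_1(y_{s+1}-\xi_s)+O(h\varepsilon_s),\qquad y_{s+1}-y_s=\theta_2(y_{s+1}-\xi_s)+O(h\varepsilon_s).
\]
With $\hat h=h/(1-he)$, $q=2b/(1+b)^2$ and $p=-2b\varphi_k'(b)$, the coefficients are
\[
\theta_1=-\frac{\tilde b\,m'(\tilde b)}{m(\tilde b)}=\frac{\hat hq}{1+\hat hq},\qquad\theta_2=-\frac{\tilde b\,m_k'(\tilde b)}{m_k(\tilde b)}=\frac{\hat hp}{1+\hat hp}.
\]
The number $p-q$ is $2b$ times the derivative of \eqref{eq:roots} at $b_k^\dagger$. So $p-q\gtrsim1$ by \eqref{eq:gap}, and $1-\theta_1/\theta_2\gtrsim1$. Since $\xi_0=0$, $y_t=1$ and $y_0\ge0$, summation yields
\[
\xi_t=(\theta_1/\theta_2)(1-y_0)+O(\sqrt\zeta),\qquad\text{and hence}\qquad1-\xi_t\gtrsim1 .
\]
Let $B_k[Y]$ be the $k$-th Gram block of $Z^t[Y]$. By \eqref{eq:resample}, the derivative of $v^TB_k[Y]v$ at $0$ in direction $I$ is $b(1-\xi_t)+O(\varepsilon)\gtrsim1$.

\emph{Step 3: Volume.} We may assume $\Delta<\varepsilon/4$, since otherwise the bound exceeds $\vol(\cB)$. Let $r'=\zeta\varepsilon$ and $\|Y\|\le r'$. A unit eigenvector of $B_k[Y]$ with eigenvalue within $\varepsilon/2$ of $b$ is an admissible $v$. By Lemma~\ref{lem:hol}, the derivative in Step~2 changes by $O(r')$ between $0$ and $Y$. So along any line in direction $I$, each ordered eigenvalue of $B_k[Y]$ increases at a rate $\gtrsim1$ whenever it is within $\varepsilon/2$ of $b$. It is therefore within $\Delta$ of $b$ only on an interval of length $O(\Delta)$. Sum over the eigenvalues and apply Proposition~\ref{prop:transfer} with radius $r'$.
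\end{proof}

\section{Proofs in Section 2}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove a volume statement in the setting of Appendix~\ref{app:A}. For every $\tau\ge1$, and all $Z^0\in\cB$ outside a set of volume $e^{-\tau}$, there is $Z^\infty\in\cZ$ with
\begin{equation}\label{eq:volform}
\|Z^s-Z^\infty\|_F\le\exp(M^C\tau^2-hs/\kappa^C)\qquad\text{for all }s .
\end{equation}

\emph{Reaching $\mathcal U$.} Cut time into consecutive windows of length $\ell=\lceil M^{C_3}\tau/h\rceil$. By \eqref{eq:ascent} and Cauchy--Schwarz, a window that is not stuck increases $F$ by at least $r^2/(2h\ell)$. Since $|F|\lesssim1$ on $\cB$, one of the first $O(h\ell)$ windows is stuck. Let $t_1$ be the end of these windows, so that $ht_1\lesssim\tau^2$. For large $C_3$, the exceptional sets of Proposition~\ref{prop:escape} for these windows have total volume at most $e^{-\tau}/2$. Outside them, a stuck window starts with $\|\Omega\|_F\le\zeta$. Then \eqref{eq:stuck} and Lemma~\ref{lem:orth} give $Z^{t_1}\in\mathcal U$.

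\emph{Clearing the thresholds.} Apply Proposition~\ref{prop:threshold} at time $t_2$ with $\Delta=e^{-\gamma_0ht_2}$. The preimage of its exceptional set under $t_1$ steps has volume at most
\[
e^{Cdnht_1}(2+ht_2)^{M^C}e^{-\gamma_0ht_2}.
\]
This is at most $e^{-\tau}/2$ for a suitable $t_2$ with $ht_2\lesssim\tau^2$.

\emph{Convergence.} Take any remaining initial point, and count time from $t_1$. By \eqref{eq:Bdyn} and Weyl's inequality, each ordered eigenvalue of $B_k^s$ obeys
\[
b^{s+1}=\psi_k(b^s)+O(h\zeta e^{-2\gamma_0hs}),\qquad|b^{t_2}-b_k^\dagger|>e^{-\gamma_0ht_2}.
\]
For $s\ge t_2$, the drift \eqref{eq:drift} dominates the error near $b_k^\dagger$. The distance to $b_k^\dagger$ thus grows by a factor $1+h\kappa^{-C}$ per step until it exceeds $\kappa^{-2}/2$. This takes $O(\tau^2/h)$ steps. Afterwards the distance to $0$ or to $b_k^*$ contracts by a factor $1-h\kappa^{-C}$ per step, up to the geometrically decaying error.

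Let $G_*^s$ be obtained from $B^s$ by rounding the eigenvalues to their limits. Then $\|G^s-G_*^s\|_*$ obeys a bound of the form \eqref{eq:volform}. Once it is below $\kappa^{-2}$, we have $\operatorname{rank}G_*^s\le\operatorname{rank}G^s\le d$, so $G_*^s$ is the Gram matrix of a point of $\cZ$. Rotating that point optimally and using the Powers--St\o rmer inequality gives
\[
\dist(Z^s,\cZ)^2\le\|(G^s)^{1/2}-(G_*^s)^{1/2}\|_F^2\le\|G^s-G_*^s\|_* .
\]
By \eqref{eq:ascent}, $\|Z^{s+1}-Z^s\|_F\le Ch\dist(Z^s,\cZ)$. Summing proves \eqref{eq:volform}; at earlier times it holds trivially.

\emph{Removing the dependence on $N$.} Consider the Gaussian start of the theorem, rescaled by $\sqrt\alpha$. If $N_k>d+1$, replace $Z_k^0$ by $\widehat Z_k=(Z_k^0(Z_k^0)^T)^{1/2}U_k$, where $U_k$ is an independent, uniformly random $d\times(d+1)$ matrix with orthonormal rows. Then $Z_k^0=\widehat Z_kV_k^T$ for some $V_k$ with orthonormal columns. Right multiplication by $\BlkD(V_k^T)$ is an isometry that commutes with \eqref{eq:step} and maps the reduced set $\cZ$ into the original one. So it suffices to treat the reduced problem.

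The map $W\mapsto WW^T$ sends Lebesgue measure on $\R^{d\times(d+1)}$ to a constant multiple of Lebesgue measure on the positive definite cone. Conditioning on all but $d+1$ columns of $Z_k^0$ only translates its image. Hence the density of $\widehat Z_k$ is at most the largest value of the density of $d+1$ Gaussian columns. The reduced initial point therefore has density at most $e^{M^C\Lambda}$.

With probability at least $1-\delta/2$, its norm is at most $M^Ce^{C\Lambda}$. By \eqref{eq:norm} it then lies in $\cB$ after a fixed number $O(\Lambda/h)$ of steps. The density at that time is still at most $e^{M^C\Lambda}$, because the inverse step is $(1+Ch)$-Lipschitz. Apply \eqref{eq:volform} with $\tau=M^C\Lambda$ and undo the scaling. This proves \eqref{eq:main}.

\emph{Gradient flow.} Let $\eta_j\to0$. With probability at least $1-\delta$, the bound \eqref{eq:main} holds for infinitely many $j$. Along a further subsequence the limits $Z^\infty$ converge in the compact set $\cZ$. The iterates converge to the flow on bounded time intervals, so the bound passes to the limit. \qed

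\subsection{Proof of Theorem~\ref{thm:lower}}

Notation is local to this proof. Let $K=2n$ and $\pi=1/(2n)$. The symbols $O(\cdot)$ and $\lesssim$ now hide only absolute constants, and $o(1)$ refers to $n\to\infty$.

\paragraph{Construction.}
Write the two features of pair $i$ as $(s_i\pm a_i)/\sqrt2$, with squared norms $b_i^\pm$. After this orthogonal change of coordinates, $Z=[s_1\ a_1\ \cdots\ s_n\ a_n]$. Put
\[
\bar\varphi_i=\frac{\varphi(b_i^+)+\varphi(b_i^-)}2,\qquad\chi_i=\frac\pi{(\pi+b_i^+)(\pi+b_i^-)},\qquad\varphi(b)=\frac12+\frac\pi{\pi+b}.
\]
With $E=(I+ZZ^T)^{-1}$,
\begin{equation}\label{eq:pairs}
\nabla_{a_i}F=(E-\bar\varphi_iI+\chi_is_is_i^T)a_i,\qquad\nabla_{s_i}F=(E-\bar\varphi_iI+\chi_ia_ia_i^T)s_i .
\end{equation}
For $i<n$ let $u_i=(a_i,s_{i+1})$, and let $u_n=a_n$. For $i<n$, split $u_i$ into $v_i=(y,x)$ and the remaining coordinates $o_i$, where $y$ is entry $2i$ of $a_i$ and $x$ is entry $2i+1$ of $s_{i+1}$. Let $\cK$ act as
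\[
\Theta=\begin{bmatrix}5&4\\4&5\end{bmatrix}
\]
on every $v_i$, and as multiplication by $2$ on all other coordinates. Set $J=\cK^{1/2}$. Then $I\preceq JJ^T\preceq9I$, and the features follow the $45$-Lipschitz field $\dot Z=\cK\nabla F(Z)$. By \eqref{eq:pairs}, $\dot u_j=\cK A_ju_j$ with symmetric matrices $A_j(t)$.

Let $\mathcal C=\{(y,x):y\ge0,\ 5x\le4y\}$. For bounded $g$, the field $\Theta\diag(g,-\frac12)v$ points strictly into $\mathcal C$ on its boundary rays. Indeed, $\dot y=-2x>0$ on one ray and $5\dot x-4\dot y=-9x/2<0$ on the other. So $\mathcal C$ remains invariant under errors of size $o(\|v\|)$.

\paragraph{Induction hypothesis.}
At stage $i$, write $Z=[W\ U]$, where $W$ has $2i-1$ columns. Let $\rho$ consist of the rows of $W$ with index at least $2i$. By \eqref{eq:pairs}, the subspace
\[
\mathcal L_i=\{\rho=0,\ o_i=0,\ u_j=0\text{ for }j>i\}
\]
is invariant. On it, each coordinate vector with index at least $2i$ is an eigenvector of $E$. Let $\Delta=\dist(Z,\mathcal L_i)$. Fix a small constant $c_0$, then a large constant $C_0$, and put $\varepsilon_i=n^{-C_0(n+1-i)}$. We construct times $0=t_1<\dots<t_{n-1}$ such that, at time $t_i$:
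\begin{enumerate}[label=(\alph*)]
\item $\|W^TW-I\|_F\le c_0$ and $\|\rho\|_F\le\varepsilon_i$;
\item $\|u_j\|\le\varepsilon_ie^{-t_i/4}$ for $j\ge i$;
\item $0\ne v_j\in\mathcal C$ and $\|o_j\|\le\varepsilon_i\|v_j\|$ for $i\le j<n$.
\end{enumerate}
Let $X$ have $s_1$ equal to the first coordinate vector, $v_j=(\varepsilon_1/2,0)$ for $j<n$, and all other coordinates zero. Then (a)--(c) hold for $i=1$ within distance $\varepsilon_1^2/10$ of $X$. Assume that they hold for some $i\le n-2$.

We need one estimate for $W$. We have $F([W\ 0])=f(W^TW)$, where $f(G)=\frac12\log\det(I+G)-\frac14\tr G$ plus the class terms. Near $G=I$, the class terms have gradient $O(n^{-1/2})$ and Hessian $O(1/n)$. So $f$ is uniformly strongly concave there, with a maximizer $G_*$ satisfying $\|G_*-I\|_F=o(1)$. The quantity $V=(f(G_*)-f(W^TW))^{1/2}$ is comparable to $\|W^TW-G_*\|_F$ and to $\|\nabla_WF([W\ 0])\|_F$. Therefore, for an absolute $c'>0$,
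\begin{equation}\label{eq:V}
\dot V\le-c'V+C\|\nabla_WF(Z)-\nabla_WF([W\ 0])\|_F .
\end{equation}
The last norm is $O(\|U\|_F)$. It is also $O(1/n+\Delta)$, since on $\mathcal L_i$ the block $U$ affects $\nabla_WF$ only through $\bar\varphi_i$.

\paragraph{Waiting.}
Let $t_i'$ be the first time after $t_i$ at which $\|v_i\|=1/n$. We argue on the maximal part of $[t_i,t_i']$ on which $\Delta\le n^{-2}$ and $\|o_j\|\le\|v_j\|$ for $i\le j<n$, and we improve these bounds below. There \eqref{eq:V} keeps $W^TW$ near $I$. Also $\bar\varphi_i=\frac12+o(1)$, $\bar\varphi_j=\frac32+o(1)$ for $j>i$, and the rank-one terms in $A_j$ are $o(1)$ for $j\ge i$. Consequently:
\begin{itemize}[leftmargin=*]
\item $A_i\preceq(\frac12+o(1))I$, and its block on $v_i$ is $\diag(\frac12,-\frac12)+o(1)$;
\item for $j>i$, $A_j\preceq(-\frac12+o(1))I$, and its block on $v_j$ is $-\frac12I+o(1)$;
\item the blocks of $A_j$ that couple $v_j$ and $o_j$ have norm $O(\Delta)$.
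\end{itemize}
So each $v_j$ stays in $\mathcal C$, where both $2y-x$ and $y-x$ are comparable to $\|v_j\|$. For $j=i$, the first has logarithmic derivative $\frac32+o(1)$, while $\|o_i\|$ grows at rate at most $1+o(1)$ apart from the coupling. For $j>i$, the second has logarithmic derivative $-\frac12+o(1)$, while $\|o_j\|$ decays at rate at least $1-o(1)$ apart from the coupling. In both cases
\[
\|o_j\|/\|v_j\|\lesssim\varepsilon_i+\sup\Delta .
\]
Differentiating $\ip{u_j}{\cK^{-1}u_j}$ gives $\|u_j(t)\|\le3\varepsilon_ie^{-t/4}$ for $j>i$. Together with the exponential growth of $v_i$, this gives $\int\|U\|_F\,dt\lesssim1/n$. Then \eqref{eq:V} gives $\int V\,dt\lesssim1$.

Write $\nabla F=ZD$ with $D=(I+Z^TZ)^{-1}-\Phi$, expressed in the present coordinates. Its blocks satisfy $\|D_{WW}\|\lesssim V+\|U\|_F$ and $\|D_{UW}\|\lesssim\|U^TW\|\lesssim\Delta$. Since $\cK=2$ on $\rho$,
\[
\|\dot\rho\|_F\lesssim(V+\|U\|_F)\|\rho\|_F+\Delta\|U\|_F,\qquad\text{so}\qquad\|\rho\|_F\lesssim\varepsilon_i+n^{-1}\sup\Delta .
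\]
Combining the bounds on $\rho$, $o_i$ and the later blocks gives $\sup\Delta\lesssim n\varepsilon_i+n^{-1}\sup\Delta$. Hence $\Delta\lesssim n\varepsilon_i$, and the provisional bounds hold on all of $[t_i,t_i']$.

The growth rate of $v_i$ lies between $1$ and $2$. By (b),
\begin{equation}\label{eq:delay}
t_i/8+\log n\le t_i'-t_i<\infty .
\end{equation}
In particular $V=o(1)$ at time $t_i'$. By then $v_i$ has aligned with the unstable eigenvector $(2,1)$ of $\Theta\diag(\frac12,-\frac12)$, so $x/y=\frac12+o(1)$.

\paragraph{Transit.}
For a time $O(\log n)$ after $t_i'$, Gronwall's inequality gives $\Delta\le n^C\varepsilon_i$, with $C$ independent of $C_0$. By \eqref{eq:V}, $\|W^TW-I\|_F$ remains $o(1)$. So $v_i=(y,x)$ obeys $\dot v_i=\Theta(g_1y,g_2x)^T+O(\Delta)$, where
\[
g_1=\frac1{1+y^2}-\frac12+O(1/n),\qquad g_2=\frac1{1+x^2}-\frac12-\frac1{1+nx^2}\in[-\tfrac12,\tfrac12].
\]
Let $c_1$ be a small constant. Up to $O(\Delta)$, the derivatives of $3x-y$, $6y-5x$ and $5y-4x$ are
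\[
7g_1y+11g_2x,\qquad10g_1y-g_2x,\qquad9g_1y .
\]
While $\|v_i\|\le c_1$, the first two show that the cone $y/3\le x\le6y/5$ is invariant. The third shows that $\|v_i\|$ reaches $c_1$ within time $O(\log n)$.

Afterwards $v_i$ follows, up to errors $o(1)$, the planar system $\dot v=\Theta(\phi(y),\phi(x))^T$ with $\phi(x)=x/(1+x^2)-x/2$. This system does not depend on $n$. The positive diagonal lies in the open basin of its stable equilibrium $(1,1)$. At the origin, the expansion rate is $9/2$ along the diagonal and $1/2$ across it. So for small $c_1$, all solutions that start in the cone with norm $c_1$ stay close to the diagonal. They come within $c_0/20$ of $(1,1)$ after a uniformly bounded time. Let $t_{i+1}$ be the time at which $v_i$ first comes within $c_0/10$ of $(1,1)$. Then (a) holds for $i+1$.

During the transit, the matrices $A_j$ with $j>i$ are bounded; here we use $\chi_{i+1}\|s_{i+1}\|^2=O(1)$. Their blocks on $v_j$ are $\diag(g,-\frac12)+o(1)$ with $|g|\le\frac12$, and their coupling blocks are $O(n\Delta)$. So $v_j$ stays in $\mathcal C$. The bounds on $\|u_j\|e^{t/4}$ and $\|o_j\|/\|v_j\|$ worsen by a factor of at most $n^C$. For large $C_0$, this proves (b) and (c) for $i+1$.

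\paragraph{Conclusion.}
The two features of pair $j$ have inner product $(\|s_j\|^2-\|a_j\|^2)/2$. While waiting, this is close to $1/2$ for $j=i$. In transit it equals $(1-y^2)/2+o(1)$ for $j=i$ and $x^2/2+o(1)$ for $j=i+1$. One of these is at least $1/10$, because $(y,x)$ is close to the diagonal. All features have bounded norm, so $\dist(Z(t),\cZ)\ge c$ on $[0,t_{n-1}]$. By \eqref{eq:delay}, $t_{n-1}\ge(9/8)^{n-3}$, which is at least $e^{cK}$ for a small absolute $c>0$. \qed

\end{document}
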